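# The lower VC-dimension of deterministic finite automata for words of equal length

Claude

*Autonomous unpublished manuscript*

## Abstract

Kjos-Hanssen, Felix, Kim, Lamb and Takahashi studied the lower VC-dimension of $q$-state automata, the largest $m$ such that *every* set of $m$ binary words of length $n$ is shattered. We nearly determine it for deterministic automata over a wide range of lengths.

Our main theorem is that any $m$ binary words of a common length $n\le\sqrt m$ are sent to pairwise distinct states by one deterministic automaton with
$$O(m\log n/\log\log n)$$
states. Their prefix tree can have order $mn$ states. Conversely, for large $m$ and $n\ge 2^{3(\log\log m)^2}$, some sets of $m$ words need $\Omega(m)$ states to be shattered. Thus for large $q$ and $2^{3(\log\log q)^2}\le n\le\sqrt q$, the lower VC-dimension lies between $\Omega(q\log\log n/\log n)$ and $O(q)$, whereas the upper VC-dimension is $\Theta(q\log q)$.

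## Introduction

Take the $n$ binary words of length $n$ that contain a single 1. Their prefix tree has more than $n^2/2$ nodes. Yet $n+1$ states are enough to tell them all apart: wait for the 1, and count the letters after it. By choosing the accept states we can then accept any subset of these words and reject the others.

This saving appears to depend on the special form of the words. We show that nearly the same saving is available for every set of at least $n^2$ words of length $n$.

Throughout, automata are complete deterministic finite automata (DFAs) over $\{0,1\}$, and logarithms are to base 2. The state reached from $s$ on reading $w$ is $sw$, and $Aw=\{sw:s\in A\}$. The empty word is $\lambda$, and $[k]=\{1,\dots,k\}$.

**Definition 1.** A set $S\subseteq\{0,1\}^n$ is *shattered* with $q$ states if for each $F\subseteq S$ some DFA $M$ with at most $q$ states has $L(M)\cap S=F$. It is *separated* by a DFA if its words lead from the start state to pairwise distinct states.

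Let $D(m,n)$ be the least $q$ such that every $S\subseteq\{0,1\}^n$ with $|S|\le m$ is shattered with $q$ states. Let $P(m,n)$ be the least $q$ such that every such $S$ is separated by a DFA with at most $q$ states. Put
$$VC^{\rm lower}_{n,q}=\max\{m\le 2^n: D(m,n)\le q\},$$
and let $VC^{\rm upper}_{n,q}$ be the largest size of a subset of $\{0,1\}^n$ shattered with $q$ states.

Clearly $D(m,n)\le P(m,n)$. The two dimensions are the deterministic versions of those in Kjos-Hanssen, Felix, Kim, Lamb and Takahashi [7]. The lower one is also known as the testing dimension, after Romanik [11]. The case $m=2^n$ is classical.

**Theorem 2** (Champarnaud and Pin [3])**.** *The largest number of states in the minimal partial DFA of a subset of $\{0,1\}^n$ is*
$$\sum_{i=0}^n\min(2^i,2^{2^{n-i}}-1)=\Theta(2^n/n).$$

Ishigami and Tani [6] showed that $q$-state DFAs have VC-dimension $\Theta(q\log q)$. This remains the order of $VC^{\rm upper}_{n,q}$ for $\log(q\log q)\le n\le q/2$. The upper bound comes from counting automata. For the lower bound, apply Theorem 2 to the last $r$ letters of the words in $0^{n-r}\{0,1\}^r$, where $2^r$ is a small constant times $q\log q$.

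The lower dimension is harder, because we do not get to choose the words. The standard general bound on $D(m,n)$ is the size of the prefix tree, at most $mn+1$; compare the discussion of consistent DFAs in [2]. It gives only $VC^{\rm lower}_{n,q}\ge\min(2^n,\lfloor (q-1)/n\rfloor)$. For $m$ polynomial in $n$ with $m\ge n^2$, we know of no published improvement by more than a logarithmic factor.

Write $\Lambda(n)=\log n/\log\log n$. Our main result, Theorem 9, is that for $n\ge16$,
$$P(m,n)=O\big((m+n\sqrt m)\,\Lambda(n)\big).$$
So when $m\ge n^2$, a word costs $O(\Lambda(n))$ states rather than $n$. Theorem 5 gives a lower bound on $D(m,n)$ that becomes linear in $m$ already for quite short words. Table 1 lists the consequences.

| Word length | $VC^{\rm lower}_{n,q}$ is at least | $VC^{\rm lower}_{n,q}$ is at most |
|---|---|---|
| $2^n\le c\,q\log q$, with $c$ small | $2^n$ | $2^n$ |
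| $2^n/(q\log q)\to\infty$ and $n\le\sqrt q$ | $\Omega(q/\Lambda(n))$ | $o(q\log q)$ |
| $2^{3(\log\log q)^2}\le n\le\sqrt q$ | $\Omega(q/\Lambda(n))$ | $240q$ |

Table 1: The lower VC-dimension of DFAs for large $q$. The first row follows from Theorem 2 and the others from Corollary 10.

An early version of [7] remarks that the Ishigami–Tani estimate also holds for the lower dimension. By Corollary 10, it can do so only for lengths $n=\log q+\log\log q+O(1)$.

**Relation to separating two words.** Estimating $P(2,n)$ is the separating words problem. After work of Robson [10] and Chase [4], Bathie [1] has obtained $P(2,n)=O(n^{1/4}\log^8n)$. Xu and Regan [13] have obtained $P(2,n)\ge\exp(\Omega(\sqrt{\log n}))$. Combining automata for different pairs by a product multiplies their sizes, so it does not give a useful bound for many words. Theorem 9 says nothing new about two words. Together with [13], it shows that for $m\ge n^2$ the worst-case cost per word is far below the worst-case cost of a single pair.

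**Sources of the methods.** A prefix tree that feeds into a shared second part is the shape of the Champarnaud–Pin automaton. Our second part staggers different groups of words in time. This is inspired by the random delays of Leighton, Maggs and Rao [8] and the banded linear systems of Dietzfelbinger and Walzer [5]. Lemma 6 is a standard switching estimate; see [9] for this kind of bound on random matchings. Lemma 4 is an approximate relative of the collapsing words of Sauer and Stone [12] and the return words of [13]. Because it is approximate, the length of our word does not depend on the number of states.

## Sets of short words that are hard to shatter

We shall force a set of states to double in size repeatedly. An automaton could resist this by merging states, so we first find words after which little merging is possible.

**Definition 3.** For a set of states $A$ and a word $w$, let $\operatorname{loss}(A,w)=|A|-|Aw|$.

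The loss cannot decrease when $A$ is enlarged, since each new state adds at most one image. It also cannot decrease when letters are appended to $w$.

**Lemma 4.** *Let $c_0,c_1$ be words, let $t\ge1$, and put $z=(c_1c_0^t)^t$. In a DFA with state set $Q$, every $A\subseteq Qz$ satisfies*
$$|Ac_0|\ge|A|-|Q|/t\qquad\text{and}\qquad|Ac_1|\ge|A|-|Q|/t.$$

*Proof.* For any word $w$ we have $Q\supseteq Qw\supseteq Qw^2\supseteq\cdots$. The numbers $\operatorname{loss}(Qw^i,w)=|Qw^i|-|Qw^{i+1}|$ are therefore nonincreasing, and their sum is at most $|Q|$. Hence $\operatorname{loss}(Qw^t,w)\le|Q|/t$.

Since $A\subseteq Qc_0^t$, taking $w=c_0$ gives the first inequality. For the second, take $w=c_1c_0^t$. Then $A\subseteq Qw^t$, and $c_1$ is a prefix of $w$. □

**Theorem 5.** *Let $8\le m\le2^n$ and $d=n-\log m$. Then*
$$D(m,n)\ge\frac{m}{240\log m}\,\min\Big(\log m,\ 2^{\sqrt{\frac12\log(d+1)}}\Big).$$
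*In particular, $D(m,n)\ge m/240$ whenever $n\ge\log m+2^{2(\log\log m)^2}$.*

*Proof.* Let $a\ge1$ be the largest integer with $4a2^a\le m$. Let $J\ge0$ be the largest integer with
$$2^J\le a\qquad\text{and}\qquad4^{J(J+1)}\le d+1.$$
Put $t=2^J$. Define $y_J=\lambda$ and, for $j=J,\dots,1$,
$$y_{j-1}=\big(1y_j(0y_j)^t\big)^t.$$
Then $|y_{j-1}|+1\le3t^2(|y_j|+1)$. For letters $e_1,\dots,e_J$, the word $y_0e_1y_1\cdots e_Jy_J$ therefore has length at most
$$\sum_{i=0}^J(3t^2)^i-1\le(4t^2)^J-1=4^{J(J+1)}-1\le d.$$

Choose distinct words $g_1,\dots,g_{a+J}$ of length $\lceil\log 2a\rceil$. Let $S$ consist of the following labelled words, where $u$ ranges over $\{0,1\}^a$ and the block of zeros brings the length to $n$:

- $u\,y_0\,0\cdots0\,g_i$ for $i\in[a]$, labelled by the $i$th letter of $u$;
- $u\,y_0\,e_1y_1\cdots e_jy_j\,0\cdots0\,g_{a+j}$ for $j\in[J]$ and $e_1,\dots,e_j\in\{0,1\}$, labelled by $e_j$.

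There is room for these words because $a+\lceil\log2a\rceil\le\log m$. They are distinct, and their number is at most $2^a(a+2^{J+1})\le m$.

Suppose that a DFA with state set $Q$, $|Q|=q$, and start state $s$ accepts exactly those words of $S$ that are labelled 1. Put
$$A_0=\{suy_0:u\in\{0,1\}^a\},\qquad A_j=A_{j-1}0y_j\ \cup\ A_{j-1}1y_j.$$
The words of the first kind show that $|A_0|=2^a$. The two parts of $A_j$ are disjoint, since the suffix $0\cdots0\,g_{a+j}$ is rejected from every state of the first part and accepted from every state of the second. Also $A_{j-1}\subseteq Qy_{j-1}$. Lemma 4, with $c_0=0y_j$ and $c_1=1y_j$, now gives
$$|A_j|\ge2|A_{j-1}|-2q/t.$$
Divide by $2^j$ and sum over $j\in[J]$ to obtain
$$\frac qt\ge\frac{|A_J|}{2^J}\ge2^a-\frac{2q}t.$$
Thus $q\ge2^at/3$.

It remains to estimate $2^a$ and $t$. By maximality of $a$ we have $m<8(a+1)2^a$. Since $a+1\le\log m$, this gives $2^a>m/(8\log m)$. It also gives $\log m<5a$. By maximality of $J$, either $2t>a$ or $2(J+2)^2>\log(d+1)$. In the first case $t>(\log m)/10$, and in the second $t>\frac14\,2^{\sqrt{\frac12\log(d+1)}}$. The bound follows. □

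## Combining prefix trees and staggered layers

A group of $b$ words of length $n$ can be separated by an automaton with $n+1$ layers of $b$ states each. We let $n$ such groups share $2n$ layers that are only slightly wider. The groups start in different layers. As all the words have the same length, each group then ends in a layer of its own.

Each letter will act as a bijection from one layer to the next. Two words of a group therefore need attention only once, at the last position where they differ. We choose the bijections one layer at a time. We choose them at random so that the later requirements do not pile up on a single state.

We identify a permutation $\pi$ of $[W]$ with the set of pairs $(s,\pi(s))$, and we regard subsets of $[W]\times[W]$ as bipartite graphs.

**Lemma 6.** *Let $G\subseteq[W]\times[W]$ have maximum degree at most $W/4$. Then some permutation of $[W]$ is disjoint from $G$. A uniformly random such permutation contains any $h\le W/4$ given distinct pairs with probability at most $(4/W)^h$.*

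*Proof.* Given a permutation $\pi$ and $s\in[W]$, call $u\in[W]$ *suitable* if neither $(s,\pi(u))$ nor $(u,\pi(s))$ is in $G$. At least $W/2$ values of $u$ are suitable. If $(s,\pi(s))\in G$, exchanging the values of $\pi$ at $s$ and at a suitable $u$ decreases $|\pi\cap G|$. This proves existence.

Let $\Omega_i$ be the set of permutations that are disjoint from $G$ and contain the first $i$ given pairs. We may assume $\Omega_h\ne\emptyset$, so the given pairs have distinct first coordinates. Let $(s,s')$ be the $i$th pair, and let $\pi\in\Omega_i$. At least $W/4$ suitable values $u$ are not first coordinates of earlier pairs; we allow $u=s$. For each of them the exchange produces some $\pi'\in\Omega_{i-1}$.

From $\pi'$ we recover $u=(\pi')^{-1}(s')$, and then $\pi$. Thus $|\Omega_i|\,W/4\le|\Omega_{i-1}|$. Multiplying over $i$ finishes the proof. □

**Definition 7.** Let $\pi_1,\dots,\pi_{2n-1}$ be permutations of $[W]$. The associated *layered automaton of width $W$* has the $2nW$ states $(\tau,s)$ with $0\le\tau<2n$ and $s\in[W]$. We call $\tau$ the *layer* and $s$ the *position*. For $1\le\tau<2n$ its transitions are
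$$(\tau-1,s)\,0=(\tau,s),\qquad(\tau-1,s)\,1=(\tau,\pi_\tau(s)).$$
Both letters fix the states of the last layer. No start state is specified.

**Lemma 8.** *Let $n\ge1$, $\ell\ge2$ and $b\ge4\ell$ be integers with $\ell^\ell\ge nb$. Let $S_1,\dots,S_n\subseteq\{0,1\}^n$ have at most $b$ elements each. Then there are a layered automaton of width $W=8\ell b$ and states $s_1,\dots,s_n$ such that the map*
$$(j,x)\mapsto s_jx\qquad(j\in[n],\ x\in S_j)$$
*is injective.*

*Proof.* We describe a random construction and show that it succeeds with positive probability.

*The construction.* Let $(t_1,\dots,t_n)$ be a uniformly random ordering of $0,\dots,n-1$. We call $t_j$ the *delay* of group $j$. Independently, choose $r_1,\dots,r_n$ independently and uniformly from $[W]$. Put $s_j=(t_j,r_j)$.

For each $x\in S_j$ introduce a *token* $(j,x)$. It starts at $(0,r_j)$ and reads $0^{t_j}x$, one letter per step. It thus passes through $s_j$ and ends at $s_jx$, in layer $t_j+n$.

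Let $x,y\in S_j$ be distinct, and let $i$ be the last index at which they differ. Name them so that $x_i=1$ and $y_i=0$. The ordered pair of tokens $((j,x),(j,y))$ is a *conflict*, and it is *due* at step $t_j+i$. Each group has at most $b^2/2$ conflicts.

At step $\tau=1,\dots,2n-1$, the positions of the tokens in layer $\tau-1$ are already determined. For each conflict due at step $\tau$, take the ordered pair of the positions of its tokens in that layer. Let $G_\tau\subseteq[W]\times[W]$ be the set of these pairs. If $G_\tau$ has a vertex of degree greater than $W/4$, the construction *fails* and stops. Otherwise choose $\pi_\tau$ uniformly among the permutations disjoint from $G_\tau$.

Suppose that the construction never fails. The two tokens of a conflict are in different positions just after the step at which it is due. From then on they read the same letters, so they stay apart. Tokens of different groups end in different layers. Hence the map in the lemma is injective.

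*Tokens of different groups rarely meet.* Fix the delays. Let $T$ be a set of at most $\ell$ tokens from distinct groups, each of which reads at least $\tau$ letters. The *rank* of a partition $\mathcal P$ of $T$ is $|T|$ minus the number of blocks. Let $E_\tau(\mathcal P)$ be the event that the first $\tau$ steps do not fail and that, for each block of $\mathcal P$, all its tokens have the same position in layer $\tau$. Different blocks may share a position. We claim that if $\mathcal P$ has rank $\rho$, then
$$\Pr E_\tau(\mathcal P)\le(8/W)^\rho.\tag{1}$$

We use induction on $\tau$. For $\tau=0$ the probability is $W^{-\rho}$.

Let $\tau\ge1$. Call a block *mixed* if both letters are read by its tokens at step $\tau$, and let $g$ be the number of mixed blocks. Split each mixed block into its 1-part and its 0-part according to the letter read. This gives a partition $\mathcal Q$ of rank $\rho-g$. Each letter acts injectively on layer $\tau-1$, so $E_\tau(\mathcal P)$ implies $E_{\tau-1}(\mathcal Q)$. If $g=0$, we are done.

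Suppose that $g\ge1$ and that $E_{\tau-1}(\mathcal Q)$ holds. Each mixed block determines a pair, consisting of the positions of its 1-part and its 0-part in layer $\tau-1$. For $E_\tau(\mathcal P)$ to hold, $\pi_\tau$ must contain all these pairs.

Some of the pairs may coincide. If there are $g-i$ distinct pairs, equality of pairs divides the mixed blocks into $g-i$ classes. There are at most $\ell^{2i}$ such divisions, since each is determined by a forest with $i$ edges on the mixed blocks.

Fix a division. Within each class, merge all the 1-parts into one block and all the 0-parts into another. This turns $\mathcal Q$ into a partition $\mathcal Q'$ of rank $\rho-g+2i$, and the division can occur only if $E_{\tau-1}(\mathcal Q')$ holds. Given any history of the first $\tau-1$ steps in which it occurs, either step $\tau$ fails or, by Lemma 6, $\pi_\tau$ contains the required pairs with probability at most $(4/W)^{g-i}$. By the induction hypothesis,
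$$\begin{aligned}
\Pr E_\tau(\mathcal P)&\le\sum_{i=0}^{g-1}\ell^{2i}\Big(\frac8W\Big)^{\rho-g+2i}\Big(\frac4W\Big)^{g-i}\\
&=\Big(\frac8W\Big)^{\rho}\,2^{-g}\sum_{i=0}^{g-1}\Big(\frac{16\ell^2}W\Big)^i.
\end{aligned}$$
Since $W=8\ell b\ge32\ell^2$, the last sum is at most 2. As $g\ge1$, this proves (1).

*Failure is unlikely.* Now let the delays be random again. Let $Z_\tau$ count the ordered $\ell$-tuples of conflicts such that

- the conflicts belong to $\ell$ distinct groups,
- all of them are due at step $\tau$, and
- their first tokens share a position in layer $\tau-1$.

Put $Z_\tau=0$ if the construction fails before step $\tau$.

If $\ell>n$, then $Z_\tau=0$. Otherwise write $(n)_\ell=n(n-1)\cdots(n-\ell+1)$. At most $(n)_\ell(b^2/2)^\ell$ tuples satisfy the first condition. For each of them, the second condition prescribes $\ell$ of the delays, so it has probability at most $1/(n)_\ell$. Given the delays, we bound the probability of the third condition by (1), with a single block. Since $8/W=1/(\ell b)$,
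$$\mathbb E Z_\tau\le(b^2/2)^\ell(\ell b)^{-(\ell-1)}.$$

Suppose that step $\tau$ fails because a left vertex of $G_\tau$ has more than $W/4=2\ell b$ neighbors. For each neighbor, select one conflict that produces the corresponding edge. The selected conflicts have distinct second tokens, so at most $b$ of them belong to any one group. We can therefore list $\ell$ of them from distinct groups, with at least $\ell b$ choices each time. Hence $Z_\tau\ge(\ell b)^\ell$. By Markov's inequality, this has probability at most
$$\frac{(b^2/2)^\ell}{(\ell b)^{2\ell-1}}=\frac{\ell b}{(2\ell^2)^\ell}.$$

The same argument applies to right vertices, with first and second tokens interchanged. Summing over both sides and all steps, the probability of failure is at most
$$\frac{4n\ell b}{(2\ell^2)^\ell}\le\frac{4\ell}{(2\ell)^\ell}\le\frac12.\qquad\square$$

Lemma 8 gives each group its own start state. To get by with a single start state, we use the top of the prefix tree to find out which group the input belongs to.

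**Theorem 9** (Main theorem)**.** *There is an absolute constant $C$ such that, for $n\ge16$, every set of at most $m$ binary words of length $n$, where $m\ge1$, is separated by a DFA with at most*
$$C\,(m+n\sqrt m)\,\frac{\log n}{\log\log n}$$
*states. In particular, $D(m,n)\le P(m,n)\le2Cm\,\Lambda(n)$ for $16\le n\le\sqrt m$.*

*Proof.* Let $\ell$ be the least positive integer with $\ell^\ell\ge2n^2$. Then $\ell=\Theta(\Lambda(n))$, and $2\le\ell\le n/2$ because $n\ge16$. We show that for every integer $k$ with $2\ell\le k\le n$,
$$P(m,n)\le32\ell m+\frac{nm}k+32\ell nk.\tag{2}$$

Let $S\subseteq\{0,1\}^n$ with $1\le|S|\le m$. Call a word *heavy* if it is a prefix of more than $k$ members of $S$. Heavy words have length less than $n$, and there are at most $m/k$ of each length. So there are at most $nm/k$ heavy words.

For $x\in S$, let $v(x)$ be the shortest prefix of $x$ that is not heavy. The members of $S$ with a given value of $v(x)$ form a class of size at most $k$. Collect whole classes into groups, closing a group as soon as it has at least $k$ words. This gives at most $m/k+1$ groups, each of size at most $2k$.

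Apply Lemma 8 with $b=2k$ to the groups, $n$ at a time, adding empty groups if necessary. Its hypotheses hold because $b\ge4\ell$ and $\ell^\ell\ge2n^2\ge nb$. We obtain at most $m/(kn)+1$ disjoint layered automata, each with $32\ell nk$ states. For $x\in S$, write $s(x)$ for the start state that Lemma 8 assigns to the group of $x$. The states $s(x)x$, for $x\in S$, are pairwise distinct, and $s(x)$ depends only on $v(x)$.

If $\lambda$ is not heavy, there is just one group, and we use its start state. Otherwise add the heavy words as new states, with $\lambda$ as the start state. For a heavy word $v$ and a letter $e$, the transition from $v$ on $e$ goes

- to the new state $ve$, if $ve$ is heavy;
- to the state reached from $s(x)$ by reading $v(x)$, if $ve=v(x)$ for some $x\in S$;
- to an arbitrary state, in all other cases.

On input $x\in S$, this DFA is in the state $s(x)v(x)$ after reading $v(x)$, so it ends in $s(x)x$. It therefore separates $S$, and counting its states gives (2).

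If $m\ge\ell^2$, take $k=\min(n,2\lceil\sqrt m\,\rceil)$. The right side of (2) is then $O(\ell m+\ell n\sqrt m)$. If $m<\ell^2$, use the prefix tree, with missing transitions filled in arbitrarily. It has at most $mn+1\le\ell n\sqrt m+1$ states. □

**Corollary 10.** *There is a constant $c>0$ such that the following hold for deterministic automata.*

1. *If $q$ is sufficiently large and $\log q\le n\le\sqrt q$, then $VC^{\rm lower}_{n,q}\ge c\,q\log\log n/\log n$.*
2. *If $q$ is sufficiently large and $n\ge2^{3(\log\log q)^2}$, then $VC^{\rm lower}_{n,q}\le240q$.*
3. *If $q\to\infty$ and $2^n/(q\log q)\to\infty$, then $VC^{\rm lower}_{n,q}=o(q\log q)$.*

*Proof.* For the first statement, use (2) with $k=\max(2\ell,\lfloor n/(100\ell)\rfloor)$. Then $nm/k\le200\ell m$. For large $q$ we also have
$$32\ell nk\le\max(64\ell^2n,\ n^2/3)\le q/2.$$
Hence $P(m,n)\le232\ell m+q/2\le q$ for $m=\lfloor q/(464\ell)\rfloor$, and this $m$ is at most $2^n$.

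For the second, put $m=240q+1$. For large $q$ we have $n\ge\log m+2^{2(\log\log m)^2}$, so $D(m,n)>q$ by Theorem 5.

For the third, fix $\varepsilon>0$ and put $m=\lceil\varepsilon q\log q\rceil$. Then $m/\log m\sim\varepsilon q$ and $n-\log m\to\infty$. Theorem 5 gives $D(m,n)/q\to\infty$, so eventually $VC^{\rm lower}_{n,q}<m$. □

**Remark 11.** Where parts 1 and 2 both apply, they differ by a factor of order $\log n/\log\log n$, and we have not closed this gap. The factor enters in Lemma 8, where the width must allow for $\ell$ groups placing demands on one position at the same step. We expect that $P(m,n)=O(m)$ when $n$ is at most a small power of $m$. Theorem 5 would then determine the order of the lower VC-dimension exactly, for lengths from $2^{3(\log\log q)^2}$ up to a small power of $q$.
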